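# LOW RISK MONOTONE SHRINKAGE FOR ARBITRARY INCOMPLETE MULTI-WAY LAYOUTS

Claude

*Autonomous unpublished manuscript*

Key words: estimated risk, monotone penalties, kriging, Pinsker's bound, aliasing.

**Abstract:** In a complete balanced layout, the data can choose a separate shrinkage factor for each tensor product frequency, subject only to monotonicity. We prove that this remains possible whichever cells are observed and however often they are replicated. The errors are Gaussian, the number of factors is fixed, $k\ge2$ of them are ordinal, and their bases are cosine or Fourier. Our upper bounds hold up to logarithmic factors in the sample size, the number of frequencies, and a ceiling on the reciprocal penalty weights. With $q$ observed cells, minimizing estimated risk over all monotone penalties attains the best candidate risk to within order $q^{-1/(2k)}$, for bounded signal-to-noise ratio and apart from the error in estimating the variance. When the variance is known, a second estimator matches kriging with any monotone spectrum up to regret $(1+d)^{1-1/k}$, where $d$ is the total kriging risk in units of the variance. It also attains Pinsker's exact minimax constant on every monotone ellipsoid whose total minimax risk grows faster than $q^{1-1/k}$. Below this threshold, exact adaptation is impossible on a checkerboard layout. The main tool is a log-determinant inequality that holds for every design.

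## 1 Introduction

Large multi-way layouts are often incomplete and nearly unreplicated. Regression data are an extreme case, with almost every cell empty. Beran (2004) fitted such layouts by choosing the tensor product ANOVA submodel with least estimated risk. His theorem makes no assumption on the pattern of the $q$ observed cells, but it admits only $o(q^{1/2})$ candidate fits.

Much richer classes are available for complete balanced layouts. Beran and Dümbgen (1998, 2010) and Beran (2000) adapted over all monotone or bimonotone shrinkage factors. In the sequence model, the blockwise method of Efromovich and Pinsker (1984), as developed by Cavalier and Tsybakov (2001), attains Pinsker's (1980) minimax bound over broad classes of monotone ellipsoids. These arguments use one orthonormal basis that diagonalizes every candidate. Empty cells destroy that basis.

Results for irregular designs mostly concern few tuning parameters. They cover splines (Speckman (1985), Golubev and Nussbaum (1992)), finite unions of ordered smoothers (Kneip (1994), Bellec and Yang (2020)), and one penalty weight per ANOVA term (Beran (2007), Brown, Mukherjee and Weinstein (2018)). We know of no corresponding result for the whole monotone class. Direct counting does not provide one. With $p$ frequencies for each of $k$ ordinal factors, the number of monotone patterns is exponential in $p^{k-1}$, and $p^{k-1}$ can far exceed $q$.

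We show that no layout distinguishes more than a small part of these patterns. Theorem 1 states that moving every frequency by a small relative amount changes the log-determinant of a fit by a small relative amount, on every design. It has three consequences.

- Mallows' (1973) criterion is valid over all monotone penalties (Theorem 2).
- With known error variance, an unknown monotone spectrum adds only a lower order term to the risk of kriging, once that risk exceeds a logarithmic factor (Theorem 3).
- With known error variance, exact minimax adaptation over monotone ellipsoids holds above the risk level $q^{1-1/k}$, up to a logarithmic factor (Theorem 4).

Theorem 5 gives lower bounds with the same exponents. Throughout, loss is measured at the observed cells and the penalty weights have a positive lower bound, which enters only through its logarithm. We do not address efficient computation.

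## 2 Monotone candidate fits

There are $k_0$ factors. The first $k\ge2$ are ordinal and the others, if any, are nominal. Observation $i$ has level $x_{il}$ of factor $l$. Ordinal levels are coded by arbitrary real scores. The $n$ observations fall into $q\ge2$ distinct cells. Let $\mathcal M\subset R^n$ be the $q$-dimensional space of vectors that are constant within cells. The saturated model is

$$y\sim N(\eta,\sigma^2I_n),\qquad \eta\in\mathcal M. \tag{1}$$

Nothing is assumed about the numbers of levels, the observed cells, or the replication counts.

### 2.1 Spectra and penalized least squares

Fix an integer $p\ge2$. To an ordinal factor and a frequency $a\in\{0,\dots,p-1\}$, attach either the *cosine kernel* or the *stationary kernel*,

$$\kappa_{l,a}(x,x')=\cos(ax)\cos(ax')\qquad\text{or}\qquad \kappa_{l,a}(x,x')=\cos(a(x-x')),$$

making the same choice for all $a$. For a nominal factor, let $\kappa_{l,0}$ and $\kappa_{l,1}$ be the matrices of the orthogonal projections onto constants and onto contrasts among its levels. For $\alpha=(a_1,\dots,a_{k_0})$, let $K_\alpha$ be the $n\times n$ matrix with entries $\prod_l\kappa_{l,a_l}(x_{il},x_{jl})$. It is positive semidefinite, its range lies in $\mathcal M$, and its trace is at most $n$.

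Fix a ceiling $T\ge1$. A *monotone spectrum* is an array $\theta=(\theta_\alpha)$ with values in $[0,T]$ that is nonincreasing in each ordinal coordinate $a_l$ over the range $a_l\ge1$. Thus monotonicity is imposed separately within each ANOVA term, the term of $\alpha$ being $\{l:a_l\neq0\}$. Let $\Theta$ be the compact set of monotone spectra. Define

$$K(\theta)=\sum_\alpha\theta_\alpha K_\alpha,\qquad B(\theta)=[I+K(\theta)]^{-1},\qquad A(\theta)=I-B(\theta),\qquad d(\theta)=\operatorname{tr}A(\theta). \tag{2}$$

The candidate estimators of $\eta$ are $\{A(\theta)y:\theta\in\Theta\}$.

When all factors are ordinal with cosine kernels, $A(\theta)y$ is the least squares fit by $\sum_\alpha\beta_\alpha\prod_l\cos(a_lx_l)$ under the penalty $\sum_\alpha\beta_\alpha^2/\theta_\alpha$. Suitable equally spaced scores give the discrete cosine basis. Arccosine scores give Chebyshev polynomials. Each cosine submodel fit in Beran (2004) is a limit of these candidates as $T\to\infty$, although our bounds do not cover the limit itself. With stationary kernels, $A(\theta)y$ is the kriging estimator for a stationary field with spectrum $\sigma^2\theta$.

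Put $\Lambda=\log(npT)$. We write $u\lesssim v$ if $u\le C\Lambda^Cv$ for a constant $C$ that depends only on $k_0$. Inequalities between symmetric matrices refer to the positive semidefinite order. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

### 2.2 Rounding the frequencies

For positive semidefinite $K$, let $F(K)=\log\det(I+K)$, and abbreviate $F(K(\theta))$ to $F(\theta)$. For $\lambda\ge0$,

$$\frac{\lambda}{1+\lambda}\le\log(1+\lambda)\le[1+\log(1+\lambda)]\frac{\lambda}{1+\lambda}.$$

Since $\|K(\theta)\|\le Tnp^{k_0}$, it follows that

$$d(\theta)\le F(\theta)\lesssim d(\theta)\le q. \tag{3}$$

If $K_1\le K_2$, the ordered eigenvalues of $K_2$ dominate those of $K_1$. Hence

$$0\le\operatorname{tr}g(K_2)-\operatorname{tr}g(K_1)\le F(K_2)-F(K_1)\quad\text{whenever }0\le g'(\lambda)\le(1+\lambda)^{-1}. \tag{4}$$

Let $r\in\{1,2,4,\dots\}$. The grid $\Gamma_r$ consists of the integers $0,\dots,4r$ and, for each $M\in\{4r,8r,16r,\dots\}$, the multiples of $M/(4r)$ in $(M,2M]$. Define $\theta^+_r$ by evaluating $\theta$ after rounding every ordinal frequency down to $\Gamma_r$. Define $\theta^-_r$ by rounding up instead, with $\theta$ taken as zero beyond frequency $p-1$. Both arrays lie in $\Theta$, both are determined by the values of $\theta$ on the grid, and $\theta_r^-\le\theta\le\theta_r^+$.

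**Theorem 1** *For every layout and every $\theta\in\Theta$,*

$$F(\theta_r^+)\le\Big(1+\frac{10\log_2p}{r}\Big)^kF(\theta_r^-). \tag{5}$$

*In particular,*

$$F(\theta_r^+)-F(\theta_r^-)\lesssim d(\theta)/r. \tag{6}$$

The ratio $\theta_r^+/\theta_r^-$ may be infinite, and the two arrays may differ at many more than $q$ frequencies. Nevertheless, by (4), their fits differ in trace norm by at most $d(\theta)/r$ times a logarithmic factor.

Geometrically growing blocks go back to Efromovich and Pinsker (1984). In place of orthogonality, we use submodularity of the log-determinant, which is the Gaussian case of submodularity for the entropy of sums (see Madiman (2008)). A trigonometric identity compares the added frequencies with each of many disjoint strips of frequencies already present.

*Proof.* For positive semidefinite $N$ and $K$, let

$$F(N|K)=F(K+N)-F(K)=\log\det[I+N^{1/2}(I+K)^{-1}N^{1/2}].$$

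This is nondecreasing in $N$ and nonincreasing in $K$. It is therefore subadditive in $N$, because $F(N_1+N_2|K)=F(N_1|K)+F(N_2|K+N_1)$. Moreover, for symmetric $D$ with $\|D\|\le1$,

$$F(DND|DKD)\le F(N|K). \tag{7}$$

Indeed, for invertible $D$ we have $D(I+DKD)^{-1}D=(D^{-2}+K)^{-1}\le(I+K)^{-1}$. The general case follows by continuity.

Since $(\theta_r^-)_r^+=\theta_r^+$, it suffices to show that rounding down one ordinal coordinate of any $\theta\in\Theta$ multiplies $F$ by at most $1+10r^{-1}\log_2p$. Take the first coordinate and write $\alpha=(a,b)$ and $K=K(\theta)$.

By monotonicity, $\theta_{(a,b)}=\sum_{L=2}^pc_{L,b}1\{a<L\}$ for $a\ge1$, with all $c_{L,b}\ge0$. The entrywise product of the kernels of the other factors, multiplied by $c_{L,b}$, is a sum of rank one matrices $gg'$. Consequently

$$K=K_*+\sum_f\sum_{1\le a<L_f}v_{f,a}v_{f,a}'.$$

Here $K_*\ge0$ collects the terms with $a=0$, and $f$ ranges over a finite set. For each $f$, the vector $v_{f,a}$ has components $g_{f,i}\cos(ax_{i1})$ for all $a$, or else $g_{f,i}\sin(ax_{i1})$ for all $a$. In either case, the matrix $D_s=\operatorname{diag}\{\cos(sx_{i1})\}$ satisfies

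$$2D_sv_{f,a}=v_{f,a+s}+v_{f,a-s}. \tag{8}$$

Rounding raises $L_f$ at most to the next grid point. It has no effect when $L_f\le4r$.

Fix $M\in\{4r,8r,\dots\}$ with $M<p$, and put $h=M/(4r)$. For $0\le j\le2r$, define

$$\Delta_j=\sum_{f:\,M<L_f\le2M}\ \sum_{a=L_f-jh}^{L_f-jh+h-1}v_{f,a}v_{f,a}',\qquad Y_j=\sum_{i=j+1}^{2r}\Delta_i.$$

Rounding these $L_f$ adds at most $\Delta_0$ to $K$. Also $Y_j\le K$ for every $j$.

Let $1\le j\le r$ and $D=D_{jh}$. By (8), $v_{f,a}=2Dv_{f,a-jh}-v_{f,a-2jh}$. The inequality $(u\pm w)(u\pm w)'\le2uu'+2ww'$ then gives

$$\Delta_0\le8D\Delta_jD+2\Delta_{2j}.$$

If $(f,a)$ occurs in $Y_j$, then $a+jh<L_f$ and $a-jh\ge L_f-3M/4\ge1$. So (8) and the same inequality give $DY_jD\le\frac12K+\frac12K=K$. By subadditivity, monotonicity and (7),

$$F(\Delta_0|K)\le8F(D\Delta_jD|DY_jD)+2F(\Delta_{2j}|Y_{2j})\le8F(\Delta_j|Y_j)+2F(\Delta_{2j}|Y_{2j}).$$

The sum $\sum_{j=1}^{2r}F(\Delta_j|Y_j)$ telescopes to $F(Y_0)\le F(K)$. Averaging over $1\le j\le r$ thus yields $F(\Delta_0|K)\le10F(K)/r$. There are at most $\log_2p$ values of $M$, so subadditivity proves (5). Then (6) follows from (3). ∎

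We will also round the values of a spectrum. Put $\tau=n^{-2}p^{-k_0}$. Adding $\tau$ to every entry of $\theta$ increases $K(\theta)$ by a matrix of trace at most $1/n$, and so increases $F(\theta)$ by at most $1/n$. For $0<\delta\le1$, let $[x]_\delta$ be the least of the numbers $\tau,\tau e^\delta,\tau e^{2\delta},\dots$ that is at least $x$. Thus $x\le[x]_\delta\le\max\{\tau,e^\delta x\}$. Applying this entrywise, define

$$\Theta(r,\delta)=\{[\theta_r^+]_\delta:\theta\in\Theta\}.$$

There are at most $m=\lfloor\min\{p,4r(1+\log_2p)\}\rfloor$ grid points in $\{1,\dots,p-1\}$. Within one ANOVA term, an upper level set of a monotone array on the grid is determined by its lengths along at most $m^{k-1}$ parallel lines. This leaves at most $(m+1)^{m^{k-1}}$ possibilities. The number of levels is $\lesssim1/\delta$, and therefore

$$\log\#\Theta(r,\delta)\lesssim r^{k-1}/\delta. \tag{9}$$

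## 3 Adaptive low risk monotone fits

### 3.1 Minimizing estimated risk

Let $z$ be the orthogonal projection of $y$ onto $\mathcal M$, and let $\hat\sigma^2$ be any estimator of $\sigma^2$. The normalized loss, risk, and estimated risk of a candidate are

$$L(\theta)=q^{-1}|A(\theta)y-\eta|^2,\qquad R(\theta)=q^{-1}[\sigma^2\operatorname{tr}A(\theta)^2+|B(\theta)\eta|^2],$$

$$\hat R(\theta)=q^{-1}[|B(\theta)z|^2+(2d(\theta)-q)\hat\sigma^2].$$

The *adaptive fit* is $A(\hat\theta)y$, where $\hat\theta$ is a measurable minimizer of $\hat R$ over all of $\Theta$.

**Theorem 2** *There is a constant $C$, depending only on $k_0$, for which the following holds under (1), for every layout and every $\eta$. Let*

$$b=C\Lambda^Cq^{-1/(2k)}\big(\sigma^2+\sigma q^{-1/2}|\eta|\big)+\mathrm E|\hat\sigma^2-\sigma^2|.$$

*Then*

$$\mathrm E\sup_{\theta\in\Theta}|L(\theta)-R(\theta)|+\mathrm E\sup_{\theta\in\Theta}|\hat R(\theta)-R(\theta)|\le b. \tag{10}$$

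*Consequently,*

$$\mathrm E\big|L(\hat\theta)-\min_{\theta\in\Theta}R(\theta)\big|\le2b,\qquad \mathrm E|\hat R(\hat\theta)-L(\hat\theta)|\le b. \tag{11}$$

Suppose that $n$, $p$ and $T$ grow at most polynomially in $q$, that $\sigma^2$ is fixed, that $|\eta|^2=O(q\sigma^2)$, and that $\hat\sigma^2$ is $L_1$-consistent. Then the loss, risk, and estimated risk of the adaptive fit all approach the least risk in the monotone class. These are the conclusions of Theorem 3 in Beran (2004), now for a class with at least $p^k$ tuning parameters.

The proof bounds a matrix analogue of the uniform covering numbers of Beran and Dümbgen (1998).

**Lemma 1** *If $|v|\le1$ and $q^{-1/2}\le u\le1$, then $\{B(\theta)v:\theta\in\Theta\}$ is covered by $N$ balls of radius $4u$, where $\log N\lesssim q^{1-1/k}/u^2$.*

*Proof.* Put $\delta=u^2$, and let $r$ be the largest power of two not exceeding $q^{1/k}$. Group the spectra by the value of $[\theta_r^+]_\delta$, and choose a representative $\vartheta$ of each group. For $\theta$ in the group of $\vartheta$,

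$$\theta\le e^\delta\vartheta_r^++\tau,\qquad \vartheta_r^-\le e^\delta\theta+\tau.$$

Since $1/n\le\delta$, the first inequality gives $I+K(\theta)\le e^\delta[I+K(\vartheta_r^+)]$, and so $B(\theta)\ge B(\vartheta_r^+)-\delta I$. In the same way, $B(\vartheta_r^-)\ge B(\theta)-\delta I$. Hence the matrix $E=B(\theta)-B(\vartheta_r^+)+\delta I$ satisfies $\|E\|\le2$ and

$$0\le E\le\Delta+2\delta I,\qquad\text{where }\Delta=B(\vartheta_r^-)-B(\vartheta_r^+)\ge0.$$

By (4) and (6), $\operatorname{tr}\Delta\lesssim q/r$.

Let $\Pi$ project onto the eigenvectors of $\Delta$ with eigenvalues above $\delta$. It depends only on the group, and its rank is $\lesssim q/(r\delta)$. We have

$$\|(I-\Pi)E\|^2\le\|E\|\,\|(I-\Pi)E(I-\Pi)\|\le6\delta.$$

Thus $Ev$ lies within $3u$ of the ball of radius 2 in the range of $\Pi$. That ball has a $u$-net with at most $(1+4/u)^{\operatorname{rank}\Pi}$ points. Together with (9), this gives $\log N\lesssim(q/r+r^{k-1})/\delta$. ∎

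*Proof of Theorem 2.* By scaling, take $\sigma=1$. Restrict all matrices to $\mathcal M$, where $\varepsilon=z-\eta$ is standard normal. With the argument $\theta$ suppressed,

$$q(L-R)=\varepsilon'A^2\varepsilon-\operatorname{tr}A^2-2\varepsilon'AB\eta,$$

$$q(\hat R-R)=\varepsilon'B^2\varepsilon-\operatorname{tr}B^2+2\varepsilon'B^2\eta+(2d-q)(\hat\sigma^2-1).$$

Let $\mathcal G$ consist of the symmetric matrices $A^2$, $AB$ and $B^2$ as $\theta$ varies. Lemma 1 also holds for $A=I-B$, and the centers of the balls may be projected into the unit ball. Applying it twice covers $\{Gv:G\in\mathcal G\}$ at radius $8u$, with the same bound on $\log N$ up to a factor of 2.

Now apply Dudley's (1967) entropy bound, stopping the chaining at radius $8q^{-1/2}$. The remainder contributes at most $8q^{-1/2}\mathrm E|\varepsilon|\le8$. For every $v\in\mathcal M$ we obtain

$$\mathrm E\sup_{G\in\mathcal G}|\varepsilon'Gv|\lesssim|v|\Big(1+q^{(1-1/k)/2}\int_{q^{-1/2}}^1\frac{du}{u}\Big)\lesssim q^{(1-1/k)/2}|v|. \tag{12}$$

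This bounds the linear terms.

For the quadratic terms, let $\tilde\varepsilon$ be an independent copy of $\varepsilon$. Jensen's inequality and rotation invariance give

$$\mathrm E\sup_G|\varepsilon'G\varepsilon-\operatorname{tr}G|\le\mathrm E\sup_G|(\varepsilon+\tilde\varepsilon)'G(\varepsilon-\tilde\varepsilon)|=2\mathrm E\sup_G|\varepsilon'G\tilde\varepsilon|\lesssim q^{1-1/(2k)},$$

where the last step applies (12) conditionally on $\tilde\varepsilon$. Since $|2d-q|\le q$, this proves (10). The bounds (11) follow from $0\le R(\hat\theta)-\min R\le2\sup|\hat R-R|$ and the triangle inequality. ∎

### 3.2 Kriging and Pinsker's bound

When the signal is smooth, the best attainable risk can be much smaller than the remainder in Theorem 2. Because (6) scales with $d(\theta)$ rather than $q$, it also yields relative bounds. In this subsection $\sigma^2$ is known and risks are not divided by $q$.

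We use Theorem 5.1 of Bellec (2018) in the following form. Let $A_1,\dots,A_N$ be fixed matrices with $\|A_j\|\le1$, and let $\pi$ be a probability vector. For $w$ in the simplex put $A_w=\sum_jw_jA_j$, and let $\hat w$ minimize

$$|y-A_wy|^2+2\sigma^2\operatorname{tr}A_w+\tfrac12\sum_jw_j|A_jy-A_wy|^2+30\sigma^2\sum_jw_j\log(1/\pi_j).$$

Then $\tilde\eta=A_{\hat w}y$ satisfies, for every $\eta$,

$$\mathrm E|\tilde\eta-\eta|^2\le\min_j\big\{\mathrm E|A_jy-\eta|^2+60\sigma^2\log(1/\pi_j)\big\}. \tag{13}$$

Let $\phi(\lambda)=(1-\lambda^{-1/2})_+$ be Pinsker's filter, with $\phi(0)=0$. As $r$ and $1/\delta$ range over the powers of two in $[1,q]$, form the lists

$$\mathcal A(r)=\Big\{A\big(\min_{0\le j\le\log_2r}\theta^{(j)}\big):\theta^{(j)}\in\Theta(2^{-j}r,2^{-j})\Big\},\qquad \mathcal P(r,\delta)=\{\phi(K(\theta)):\theta\in\Theta(r,\delta)\},$$

where the minimum is entrywise. Give the lists equal total mass, and spread the mass uniformly within each list. This defines $\pi$ and hence $\tilde\eta$. By (9), and because $k\ge2$,

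$$\log(1/\pi_j)\lesssim r^{k-1}\ \text{ on }\mathcal A(r),\qquad \log(1/\pi_j)\lesssim r^{k-1}/\delta\ \text{ on }\mathcal P(r,\delta). \tag{14}$$

Suppose first that $\eta\sim N(0,\sigma^2K(\theta))$, independently of the errors. The Bayes estimator is the kriging fit $A(\theta)y$, and its risk is $\sigma^2d(\theta)$.

**Theorem 3** *Let $\sigma^2$ be known. For every layout and every $\theta\in\Theta$, if $\eta\sim N(0,\sigma^2K(\theta))$, then*

$$0\le\sigma^{-2}\mathrm E|\tilde\eta-\eta|^2-d(\theta)\lesssim[1+d(\theta)]^{1-1/k}. \tag{15}$$

Thus one realization of the field suffices for asymptotically efficient kriging at the observed sites, once $d(\theta)$ outgrows a fixed power of $\Lambda$. The sites need not follow an infill scheme, an expanding scheme, or any other. The exponent agrees with that suggested by the entropy of monotone functions under Lebesgue measure (Gao and Wellner (2007)).

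*Proof.* Take $\sigma=1$ and write $d=d(\theta)$ and $\Sigma=I+K(\theta)$. The excess Bayes risk of $A(\theta')y$ is $\|[B(\theta)-B(\theta')]\Sigma^{1/2}\|_F^2$. Let $r=2^J$ be the largest power of two not exceeding $(1+d)^{1/k}$. By (13) and (14), it suffices to find a member of $\mathcal A(r)$ with excess $\lesssim(1+d)/r$. We reach it in two steps.

*Step 1.* Let $\vartheta=\max\{\theta_r^+,\tau\}\in\Theta$, and put $B_0=B(\vartheta)$. The eigenvalues $\nu_i$ of $\Sigma^{1/2}B_0\Sigma^{1/2}$ lie in $(0,1]$. Since $\Sigma\ge I$, (6) gives

$$\|[B(\theta)-B_0]\Sigma^{1/2}\|_F^2\le\sum_i(1-\nu_i)^2\le-\sum_i\log\nu_i=F(\vartheta)-F(\theta)\lesssim(1+d)/r. \tag{16}$$

In particular, $d(\vartheta)\le F(\vartheta)\lesssim1+d$.

*Step 2.* For $0\le j\le J$, let $\vartheta^{(j)}=\vartheta^+_{r/2^j}$, so that $\vartheta^{(0)}=\vartheta$. Put $\theta'=\min_j[\vartheta^{(j)}]_{2^{-j}}$. Then $A(\theta')\in\mathcal A(r)$. Define

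$$s_\alpha=\log(\theta'_\alpha/\vartheta_\alpha),\qquad \omega_{j,\alpha}=\log(\vartheta^{(j)}_\alpha/\vartheta_\alpha)\ge0,\qquad \mu_\alpha=\vartheta_\alpha\operatorname{tr}(B_0K_\alpha).$$

We have $0\le s_\alpha\le1$, $s_\alpha\le\omega_{j,\alpha}+2^{-j}$, and $\sum_\alpha\mu_\alpha=d(\vartheta)$.

By the Cauchy–Binet formula, $\det[I+K(\theta)]$ is a polynomial in $\theta$ with nonnegative coefficients. So $F$ is a convex function of $\log\theta$, and its gradient at $\log\vartheta$ is $\mu$. By (6),

$$\sum_\alpha\mu_\alpha\omega_{j,\alpha}\le F(\vartheta^{(j)})-F(\vartheta)\lesssim2^j(1+d)/r.$$

If $s_\alpha>2/r$, then $2^{1-j}<s_\alpha\le2^{2-j}$ for some $2\le j\le J$, and for this $j$ we have $\omega_{j,\alpha}\ge2^{-j}$. In every case, therefore, $s_\alpha^2\le4r^{-2}+16\sum_j2^{-j}\omega_{j,\alpha}$. It follows that

$$\sum_\alpha\mu_\alpha s_\alpha^2\lesssim(1+d)/r. \tag{17}$$

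Write $\vartheta_\alpha B_0^{1/2}K_\alpha B_0^{1/2}=W_\alpha W_\alpha'$, and place the $W_\alpha$ side by side in one matrix $W$. Then $WW'=I-B_0\le I$. Let $X$ be diagonal, with entry $e^{s_\alpha}-1$ for each column of $W_\alpha$. The resolvent identity gives

$$[B_0-B(\theta')]\Sigma^{1/2}=\big[B(\theta')B_0^{-1/2}\big]\,WXW'\,\big[B_0^{1/2}\Sigma^{1/2}\big].$$

Both bracketed matrices on the right have norm at most one, because $\theta\le\vartheta\le\theta'$. The squared Frobenius norm of the left side is thus at most $\|WX\|_F^2\le4\sum_\alpha\mu_\alpha s_\alpha^2$. Now combine (16), (17) and the triangle inequality. ∎

We return to fixed $\eta$. Each spectrum determines the *monotone ellipsoid*

$$\mathcal E(\theta)=\{\sigma K(\theta)^{1/2}v:|v|\le1\}.$$

For ordinal factors with cosine kernels, it consists of the cosine series with $\sum_\alpha\beta_\alpha^2/\theta_\alpha\le\sigma^2$, evaluated at the observations. Isotropic, anisotropic and mixed Sobolev ellipsoids, truncated at frequency $p$, are examples. Pinsker's bound for $\mathcal E(\theta)$ is $\sigma^2\rho(\theta)$, where

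$$\rho(\theta)=\inf_{t>0}\big\{t+\operatorname{tr}\phi^2(K(\theta)/t)\big\}\le q. \tag{18}$$

**Theorem 4** *Let $\sigma^2$ be known. For every layout and every $\theta\in\Theta$, put $\rho=\rho(\theta)$ and*

$$H=\big[1+d\big(\theta/(1+\rho)\big)\big]^{1-1/k}\le(1+q)^{1-1/k}.$$

*Then*

$$\sup_{\eta\in\mathcal E(\theta)}\sigma^{-2}\mathrm E|\tilde\eta-\eta|^2-\rho\lesssim(\rho H)^{1/2}+H. \tag{19}$$

*Consequently there is a constant $C$, depending only on $k_0$, such that along any sequence of layouts and spectra with $\rho/(\Lambda^CH)\to\infty$,*

$$\frac{\sup_{\eta\in\mathcal E(\theta)}\mathrm E|\tilde\eta-\eta|^2}{\inf_{\hat\eta}\sup_{\eta\in\mathcal E(\theta)}\mathrm E|\hat\eta-\eta|^2}\longrightarrow1. \tag{20}$$

The infimum in (20) is over all estimators, including those that know $\theta$. The condition always holds if $\rho/(\Lambda^Cq^{1-1/k})\to\infty$. If $d(\theta/(1+\rho))=O(\rho)$, it asks only that $\rho$ outgrow a power of $\Lambda$.

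*Proof.* Take $\sigma=1$. If $K(\theta)\le tK'$, the estimator $\phi(K')y$ has risk at most $t+\operatorname{tr}\phi^2(K')$ on $\mathcal E(\theta)$. This is because $[1-\phi(\lambda)]^2\lambda\le1$. In particular, the minimax risk is at most $\rho$.

Write $d_*=d(\theta/(1+\rho))$. Let $r$ be the largest power of two not exceeding $(1+d_*)^{1/k}$. Let $\delta$ be the smallest integer power of two that is at least $\min\{1,[H/(1+\rho)]^{1/2}\}$. Both $r$ and $1/\delta$ lie in $[1,q]$.

Choose $t_0$ that attains (18) to within 1, and put $t=t_0+1+\delta\rho$ and $\psi=\theta/t\in\Theta$. Since $t\ge\delta(1+\rho)$, we have $d(\psi)\le d_*/\delta$. The array $\theta'=[e^{-\delta}\psi_r^+]_\delta$ belongs to $\Theta(r,\delta)$ and satisfies

$$e^{-\delta}\psi\le\theta'\le\psi_r^++\tau.$$

The derivative of $\phi^2$ vanishes for $\lambda\le1$ and is at most $1/(4\lambda)$ thereafter, so (4) applies to $\phi^2$. The risk of $\phi(K(\theta'))y$ on $\mathcal E(\theta)$ is therefore at most

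$$e^\delta t+\operatorname{tr}\phi^2(K(\psi))+F(\psi_r^++\tau)-F(\psi).$$

The first two terms total at most $\rho+O(1+\delta\rho)$. By (6), (13) and (14), the left side of (19) is

$$\lesssim1+\delta\rho+\delta^{-1}(d_*/r+r^{k-1})\lesssim(\rho H)^{1/2}+H.$$

For (20), it remains to show that the minimax risk is at least $(1-o(1))\rho$ whenever $\rho\to\infty$. This is Pinsker's lower bound. We include a proof because the ellipsoid varies along the sequence.

In the eigenbasis of $K(\theta)$, the ellipsoid is $\{\xi:\sum_i\xi_i^2/\lambda_i\le1\}$, where $\lambda_i$ runs over the positive eigenvalues. Now let $t>0$ minimize (18), and put $f_i=\phi(\lambda_i/t)$. Differentiation gives $t=\sum_if_i(1-f_i)$, and hence $\rho=\sum_if_i$. Also $\lambda_i=t/(1-f_i)^2$ when $f_i>0$. Fix $\gamma\in(0,1)$, and give the $\xi_i$ independent centered normal priors as follows.

- If $t\ge\rho^{1/2}$, use the variances $(1-\gamma)f_i/(1-f_i)$. Then $\sum_i\xi_i^2/\lambda_i$ has mean $1-\gamma$ and variance at most $1/(2t)$.
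- If $t<\rho^{1/2}$, use variance $1/\gamma$ on $S=\{i:1-f_i\le\rho^{-1/4}\}$ and zero elsewhere. Then $\sum_{i\in S}1/\lambda_i\le\max_{i\in S}(1-f_i)/f_i\to0$. Also $\#S\ge\rho-\rho^{3/4}$, because $\sum_{i\notin S}f_i\le\rho^{1/4}t$.

In both cases the prior probability of $\mathcal E(\theta)$ tends to one. The posterior variances $g_i\le1$ sum to at least $(1-\gamma-o(1))\rho$. By Anderson's (1955) inequality, applied given $y$, the loss of any estimator is stochastically at least $\sum_ig_iZ_i^2$, with $Z_i$ independent standard normal. By Chebyshev's inequality, the loss exceeds $(1-2\gamma)\rho$ with probability tending to one. The same is true after intersecting with the event $\eta\in\mathcal E(\theta)$. Since $\gamma$ is arbitrary, the lower bound follows. ∎

## 4 Example: the checkerboard layout

Let all $k\ge2$ factors be ordinal with cosine kernels. Let $p$ be even, and take $T=1$ and $\sigma^2=\hat\sigma^2=1$. Each factor has scores $\pi u/p$ for $0\le u<2p$. Cell $(u_1,\dots,u_k)$ is observed once if $\sum_lu_l$ is even, and is empty otherwise. Thus $n=q=(2p)^k/2$. Below, $c$ denotes a positive constant that depends only on $k$.

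**Theorem 5** *For the checkerboard layout, the following hold as $p\to\infty$.*

*(a) For some $\eta$ with $|\eta|^2=q$, we have $\mathrm E\sup_{\theta\in\Theta}|\hat R(\theta)-R(\theta)|\ge cq^{-1/(2k)}$.*

*(b) For every estimator $\hat\eta$ there is a $\theta\in\Theta$ such that, when $\eta\sim N(0,K(\theta))$,*

$$\mathrm E|\hat\eta-\eta|^2-d(\theta)\ge cq^{1-1/k}\ge c\,d(\theta)^{1-1/k}.$$

*(c) Let $t\to\infty$ with $t=o(q^{1-1/k})$. There are families $\Theta_t\subset\Theta$, whose members have a common value $\rho(\theta)=(1+o(1))t$, such that*

$$\liminf\ \inf_{\hat\eta}\ \max_{\theta\in\Theta_t}\ \sup_{\eta\in\mathcal E(\theta)}\frac{\mathrm E|\hat\eta-\eta|^2}{\rho(\theta)}\ge2.$$

Parts (a) and (b) show that the exponents in (10) and (15) cannot be improved. We do not claim that the first bound in (11) is optimal. Part (c) and Theorem 4 together locate the threshold for exact adaptation over arbitrary layouts at $q^{1-1/k}$, up to logarithmic factors. The obstruction in (c) is aliasing, which doubles some eigenvalues of $K(\theta)$ at unknown locations.

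*Proof.* For $a\in\{1,\dots,p-1\}^k$, let $v_a$ be the vector with components $(2^k/q)^{1/2}\prod_l\cos(a_lx_{il})$. Put $a^*=(p-a_1,\dots,p-a_k)$. Write the indicator of an observed cell as $\frac12[1+(-1)^{\sum u_l}]$. Orthogonality of the cosines on the full grid then gives

$$v_{a^*}=v_a,\qquad v_a'v_b=1\{b=a\}+1\{b=a^*\}.$$

Let $S$ be the set of $a$ with $\sum_la_l<kp/2$. Its cardinality has order $q$. Apart from one fixed point, the frequencies with $\sum_la_l=kp/2$ form $m$ pairs $\{a,a^*\}$, where $m$ has order $q^{1-1/k}$. Call their vectors $w_1,\dots,w_m$ and put $z_i=w_i'y$. The $w_i$ and the $\{v_a:a\in S\}$ together are orthonormal.

For $V\subset\{1,\dots,m\}$, let $\theta_{V,t}$ equal $2^kt/q$ on $S$ and on the pairs indexed by $V$, and zero elsewhere. This array is monotone, and it lies in $\Theta$ when $t\le q/2^k$. We have

$$K(\theta_{V,t})=t\sum_{a\in S}v_av_a'+2t\sum_{i\in V}w_iw_i'. \tag{21}$$

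(a) Take $t=1/2$ and $\eta=\xi\sum_iw_i$ with $\xi^2=q/m$. Adding $i$ to $V$ changes $q(\hat R-R)$ by $-\frac34(z_i^2-\xi^2-1)$. Hence $q\max_V|\hat R-R|\ge\frac38\sum_i|z_i^2-\xi^2-1|$. By symmetry of the errors, each summand has expectation at least $2\xi\mathrm E|Z|$, with $Z$ standard normal. The resulting bound has order $(m/q)^{1/2}$, as required.

(b) Take $t=1/2$ and choose $V$ uniformly at random. The average regret is $\mathrm E|\hat\eta-A(\theta_{V,t})y|^2$. The component of $A(\theta_{V,t})y$ along $w_i$ is $\frac12z_i1\{i\in V\}$. The data carry information about $1\{i\in V\}$ only through $z_i$, which is $N(0,2)$ or $N(0,1)$. So each of these $m$ components has the same positive expected conditional variance given $y$, which does not depend on $p$. The average regret is therefore at least a constant multiple of $m$.

(c) Fix $\gamma>0$, let $s=\lceil\gamma t\rceil$, and let $\Theta_t=\{\theta_{V,t}:\#V=s\}$. By (18) and (21), $\rho\le t+s$. The eigenvalue $t$ has multiplicity of order $q$, and $t=o(q)$, so also $\rho\ge(1-o(1))t$.

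Form $s$ disjoint groups of indices, each of size $\lfloor m/s\rfloor\to\infty$. Draw $V$ by choosing one index uniformly from each group, and put $\eta=\xi\sum_{i\in V}w_i$ with $\xi^2=2t/s\le2/\gamma$. By (21), $\eta\in\mathcal E(\theta_{V,t})$.

Within a group, the posterior probability $P$ of the chosen index $i$ is $e^{\xi z_i}/\sum_je^{\xi z_j}$. It tends to zero in probability, because $\xi$ is bounded and the group size diverges. The Bayes risk for that group is $\xi^2(1-\mathrm EP)$. The total Bayes risk is thus $(2-o(1))t$. Letting $\gamma$ tend to zero sufficiently slowly completes the proof. ∎

**Remark.** Some dependence on $p$ in (10) is unavoidable. Take two ordinal factors with stationary kernels, $T=\sigma^2=\hat\sigma^2=1$, and a large integer $Q$. Observe $q=4m$ cells, arranged in the clusters

$$\big(j/m+uQ^{-2j},\ j/m+u'Q^{-2(m+1-j)}\big),\qquad u,u'\in\{0,1\},\quad 1\le j\le m.$$

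Take $p>Q^{2m+1}$. Let $\theta^{(i)}$ be the uniform probability on the box $1\le a_1\le Q^{2i+1}$, $1\le a_2\le Q^{2(m+1-i)+1}$.

For $|x|\le\pi$, the average of $\cos(ax)$ over $1\le a\le L$ tends to 1 if $Lx\to0$, and to 0 if $L|x|\to\infty$. Hence, as $Q\to\infty$, $K(\theta^{(i)})$ becomes block diagonal. Its block on cluster $j$ is $I\otimes\mathbf{11}'$, $I\otimes I$, or $\mathbf{11}'\otimes I$, according as $j<i$, $j=i$, or $j>i$. These limits share an orthonormal eigenbasis. For the monotone spectrum $\sum_{i\in V}\theta^{(i)}$, the interaction contrast of cluster $j$ has limiting eigenvalue $1\{j\in V\}$.

Now take $\eta=0$, condition on these $m$ contrasts of the data, and apply Jensen's inequality. The argument for part (a) gives

$$\liminf_{Q\to\infty}\ \mathrm E\sup_{\theta\in\Theta}|\hat R(\theta)-R(\theta)|\ge\tfrac3{32}\mathrm E|Z^2-1|,$$

however large $q$ may be.
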